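\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\U}{\mathcal{U}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\define}{\mbox{\it define}}
\newcommand{\Fair}{\mbox{\it Fair}}
\newcommand{\clo}{\mathrm{close}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{Fairness Has Nearly Cubic Cost in\\ Positive Layered Fixed Point Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Layered Fixed Point Logic specifies CTL model checking on $n$ states
  at quadratic cost. We show that one fairness condition raises the
  exponent to three, for specifications that use the transitions
  positively. Every monotone system of least and greatest fixed point
  layers that computes the set of all vertices with a fair path, in
  arbitrary graphs on $n$ vertices, has size $n^{3-o(1)}$. The system
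  may depend on $n$ and have any number of layers. The bound holds
  even when a greatest fixed point is nested inside a least one,
  although the opposite nesting needs only size $\O(n^2)$. Hence the
  Emerson--Lei iteration has the optimal exponent in this model. For
  randomized systems with bounded error we prove that the optimal
  exponent is $5/2$.
\end{abstract}

\section{Introduction}
Layered Fixed Point Logic (LFP) was introduced by Filipiuk, Nielson
and Nielson \cite{fnn} as a common language for static analysis,
constraint satisfaction and model checking. A formula is a sequence of
layers $cl_1,\ldots,cl_s$, each inductive or co-inductive. Apart from
reading the input, it is solved in time proportional to its {\it cost}
$\sum_i |cl_i||\U|^{k_i}$, where $\U$ is the universe and $k_i$ the
quantifier depth of $cl_i$. In each application in \cite{fnn} this
recovers the classical complexity. In particular, the set of states
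satisfying a fixed CTL formula is specified at cost $\O(n^2)$ on $n$
states.

Fairness is the next thing a model checker needs. Fair CTL reduces to
ordinary CTL once the {\it fair} states are known, those from which
some path meets an acceptance condition infinitely often \cite{ces}.
They can be found in linear time by depth-first search \cite{tarjan}.
They also have a fixed point description of size $\O(n^2)$, due to
Emerson and Lei \cite{el}, but it nests a least fixed point inside a
greatest one. Unfolding the outer fixed point into layers, or
replacing it by the ranks of Kupferman and Vardi \cite{kv}, gives size
$\O(n^3)$.

In this paper we ask whether some other arrangement of induction and
co-induction avoids the extra factor $n$. We prove that, up to a
factor $n^{o(1)}$, no positive one does. The lower bound is for the
set of all fair vertices, on graphs in which any edge may be
present. It allows arbitrary built-in relations, a different formula
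for every $n$, and unboundedly many layers. It also covers {\it
co-B\"uchi systems}, which nest a greatest fixed point inside a least
one. We further show that random sampling lowers the exponent to $5/2$
and no further. Thus no fixed distribution of inputs can witness the
cubic bound, and our proof must construct its hard input from the
system.

Earlier lower bounds concern other models. By Rabin's theorem
\cite{rabin}, the existence of a fair path in an infinite tree is not
weakly definable; this gives no bound on a system designed for one
value of $n$. Bounds for separating automata \cite{universal} concern
products of the input with an automaton, and bounds for symbolic
algorithms \cite{symbolic} count calls to an image operator. Our
systems may combine individual edges in any way. They are monotone
circuits with cycles, closely related to Pauly's game forms
\cite{pauly}. The closest bound that we know is due to Cavalar and
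Oliveira \cite{co}, who build on Karchmer \cite{karchmer}: one
inductive layer needs size $\Omega(n^3/\log^4 n)$ to detect
triangles. Short cycles cannot serve here, since one co-inductive
layer of quadratic size recognizes all fair cycles of bounded
length. We know of no earlier superquadratic bound for fair vertices
in layered systems.

The proof uses Razborov's approximation method \cite{razborov,ab}. The
probabilistic closure operator and its analysis by Janson's inequality
follow Rossman \cite{rossman}, and we discard rare inputs as in
lifting theorems \cite{ggks}. The new ingredients are a distribution
of negative inputs with strongly connected components at many scales,
and a descent through these scales that handles greatest fixed points.

Section~\ref{sec:syntax} defines the systems and the problem.
Section~\ref{sec:optimal} states the bounds and the lemmas behind
them. Sections~\ref{sec:mc} and~\ref{sec:games} apply the bounds to
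model checking and to games, and Section~\ref{sec:conclusions}
concludes. The proofs are in the appendices.

\section{Syntax and Semantics}\label{sec:syntax}
A {\it graph} on $V=\{1,\ldots,n\}$ is given by input bits $E(u,v)$
and $A(u,v)$ for $u\neq v$, which indicate its {\it plain} and {\it
accepting} edges. The edge $(u,v)$ has {\it tail} $u$ and {\it head}
$v$. A vertex is {\it fair} if some infinite path from it uses
accepting edges infinitely often. A {\it ring} is a graph whose edges
form one simple directed cycle, exactly one edge being accepting.

\begin{definition}
  A {\em layered system} has as nodes the input bits, the constants
  $0$ and $1$, and gates. Each gate has an equation $g=g_1\wedge g_2$
  or $g=g_1\vee g_2$, whose arguments are nodes. The gates are divided
  into a sequence of layers, and no gate has an argument in a later
  layer. The layers are solved in order: a {\em define} layer takes
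  its least solution and a {\em constrain} layer its greatest.
\end{definition}

\begin{definition}
  A {\em co-B\"uchi system} has input bits, constants, gates with
  arbitrary arguments, and {\em feedback nodes}, each with a source
  gate. It is solved in {\em phases}. In each phase the gates take
  the greatest solution of their equations. A feedback node is false
  in the first phase, and afterwards has the value that its source had
  in the preceding phase. The values increase from phase to phase, and
  their limit is the solution.
\end{definition}

The {\it size} of a system is its number of nodes, so it is at least
$n^2$. For each $v\in V$ one node is designated as the output $o_v$. A
system is {\it sound} if, on every graph, $o_v$ is true only when $v$
is fair. It {\it computes $\Fair$} if the converse holds too. It {\it
detects} a ring if some output is true on that ring.

For LFP we use the syntax of \cite{fnn}. A define layer is a
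conjunction of universally quantified implications ${\it
cond}\Rightarrow R(\vec u)$, and a constrain layer is one of
implications $R(\vec u)\Rightarrow{\it cond}$. The conditions are
first-order, with negation only on queries to relations that are given
or were asserted in earlier layers. The best solution takes the least
relations in define layers and the greatest in constrain layers. We
allow any finite universe $\U\supseteq V$, and any function symbols
and {\it built-in} relations whose interpretations do not depend on
the input graph.

\begin{definition}
  An LFP formula is {\em positive} if its layers and its relations,
  other than the built-in ones, can be given signs as follows. The
  input and output relations have sign $+$. A relation asserted or
  positively queried in a layer has the sign of that layer. A relation
  negatively queried in a layer has the opposite sign.
\end{definition}

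\begin{example}
  The following positive formula has cost $\O(n^3)$ and defines the
  fair vertices.
$$
\begin{array}{l}
\define\left(\begin{array}{l}(\forall u: R(u,u))\ \wedge\\
(\forall u:\forall v:\forall z: (E(u,v)\vee A(u,v))\wedge R(v,z)\Rightarrow R(u,z))
\end{array}\right),\\[2ex]
\define(\forall u:(\exists v:\exists z: R(u,v)\wedge A(v,z)\wedge R(z,v))\Rightarrow \Fair(u))
\end{array}
$$
\end{example}

\begin{lemma}\label{lem:ground}
  A positive formula of cost $K$ has an equivalent layered system of
  size $\O(K+n^2)$. A layered system of size $S$ has an equivalent
  co-B\"uchi system of size at most $2S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ground}.\qed
\end{proof}

\section{Optimal Specifications}\label{sec:optimal}
\paragraph{Main results.}
The size of a sound system is governed by the length of the rings that
it has to detect.

\begin{theorem}\label{thm:main}
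  Let $\varepsilon>0$, let $n$ be sufficiently large, and let $2\leq
  L\leq n$. Every sound co-B\"uchi system that detects all rings of
  length at most $L$ has size at least $Ln^{2-\varepsilon}$. Some
  sound layered system of size $\O(Ln^2)$ detects them all.

  In particular, co-B\"uchi systems and layered systems computing
  $\Fair$ have size at least $n^{3-o(1)}$, and positive LFP formulae
  defining $\Fair$ have cost at least $n^{3-o(1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorems}.\qed
\end{proof}

A {\it randomized system} of size $S$ is a distribution on systems of
size at most $S$. It computes $\Fair$ if, for every graph and every
$v$, the output $o_v$ is correct with probability at least $2/3$.

\begin{theorem}\label{thm:random}
  Some randomized layered system of size $\O(n^{5/2})$ computes
  $\Fair$. Every randomized co-B\"uchi system computing $\Fair$ has
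  size at least $n^{5/2-o(1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorems}.\qed
\end{proof}

The restriction to positive use of the input is necessary. Heath
\cite[Theorem~1]{heath} simulates a word RAM program doing work $W$ by
a cyclic Boolean circuit with $\O(W\log^4 n)$ gates. Apply this to
depth-first search, and introduce atoms for ``this wire is $0$'' and
``this wire is $1$''. The result is one define layer of size $n^2(\log
n)^{\O(1)}$ that computes $\Fair$ from the input bits and their
negations.

The lower bounds compare rings with graphs whose vertices carry ranks
that decrease along accepting edges. For a small system we find a
finite threshold and a ring with the following property. Each node
that is true on the ring is also true on a typical ranked graph, as
soon as a few vertices have ranks above the threshold and a few edges
are present. No sound output can behave in this way.

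For the rest of the section fix $0<\delta<1$ and a co-B\"uchi system
of size $S\leq n^3$, and put
$$
w=2\lceil 8/\delta\rceil,\qquad r=\lceil n^\delta\rceil,\qquad
d=\lceil (w+4)/\delta\rceil,\qquad \zeta=\exp(-(\ln n)^2/(4w)).
$$
Thus $w$ and $d$ are constants, and $\zeta$ is smaller than every
inverse polynomial. We assume that $n$ is large, and write $\tO$ to
hide powers of $\log n$. Implicit constants may depend on $\delta$ but
not on the system.

\paragraph{Ranked graphs.}
Take a complete ordered $r$-ary tree of depth $d$, and call its nodes
{\it blocks}. Each block $J$ owns three {\it ranks} $J^1<J^2<J^3$.
Ranks of different blocks are ordered by postorder: the subtrees of a
block come from left to right, followed by the block itself. There is
also a greatest rank $\infty$, and the others are called finite.

Let $y$ assign ranks to the vertices independently. The rank $\infty$
has probability $1/2$, and each rank of a block of depth $k$ has
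probability
$$\pi_k=\frac{r^{-k}}{6(d+1)}.$$
The graph $G_y$ has a plain edge $(u,v)$ when $y(u)\geq y(v)$, and an
accepting edge $(u,v)$ when $y(u)>y(v)$ or $y(u)=\infty$. No vertex of
finite rank is fair in $G_y$. The system is {\it almost sound} if,
with probability at least $1-1/n$, its outputs at all vertices of
finite rank are false on $G_y$.

A {\it $k$-pair}, for $0\leq k\leq d$, is a pair
$\theta=(\theta_\lo,\theta_\hi)$ of ranks of blocks of depth at most
$k$, with $\theta_\lo<\theta_\hi$. Pairs are compared
componentwise. We write $\alpha(J)=(J^1,J^2)$ and
$\beta(J)=(J^2,J^3)$.

\paragraph{Moore families.}
We approximate the behavior of a node on $G_y$ by a family of small
sufficient conditions.

\begin{definition}
  A {\em term} consists of at most $w$ vertices, each labeled {\em
  low} or {\em high}, and a set of pairwise vertex-disjoint plain or
  accepting edges between them. A plain edge with a high head must
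  have a high tail. An accepting edge must have a high tail and a low
  head.

  We write $y\models_\theta t$ if the edges of $t$ are present in
  $G_y$, its low vertices have rank at least $\theta_\lo$, and its
  high vertices have rank at least $\theta_\hi$. For a family $F$ of
  terms, $y\models_\theta F$ means that $y\models_\theta t$ for some
  $t\in F$.
\end{definition}

There are $N=\O(n^w)$ terms. We write $s\leq t$ if the vertices, the
edges and the high vertices of $s$ are among those of $t$. In that
case $y\models_\theta t$ implies $y\models_\theta s$. Minimality of
terms refers to this order.

\begin{definition}
  A family $F$ is {\em $k$-closed} if it contains every term $s$ such
  that
  $\Pr[y\models_\theta s\mbox{ and }y\not\models_\theta F]\leq\zeta$
  for all $k$-pairs $\theta$.
\end{definition}

\begin{lemma}\label{lem:moore}
  The $k$-closed families form a Moore family, that is, they are
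  closed under intersections. Each of them is upward closed, and is
  $k'$-closed for $k\leq k'\leq d$. If $\clo_k(F)$ is the least
  $k$-closed family containing $F$, then for every $k$-pair $\theta$
  $$\Pr[y\models_\theta\clo_k(F)\mbox{ and }y\not\models_\theta F]\leq N\zeta.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moore}.\qed
\end{proof}

On families we read $\wedge$ as intersection and $\vee$ as union.

\begin{lemma}\label{lem:force}
  There is a set $Y$ of rank assignments with $\Pr[Y]\geq1-1/n$ such
  that the families
  $$F_g^\theta=\{t\mid g\mbox{ is true on $G_y$ for all $y\in Y$ with }y\models_\theta t\},$$
  for nodes $g$ and $d$-pairs $\theta$, have the following properties.
  \begin{enumerate}[(a)]
  \item If $\Pr[y\in Y,\ y\models_\theta t,\ g\mbox{ is false on
    }G_y]\leq SN\zeta$, then $t\in F_g^\theta$.
  \item If $\theta$ is a $k$-pair, then $F_g^\theta$ is $k$-closed.
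  \item If $\theta\leq\theta'$, then $F_g^\theta\subseteq F_g^{\theta'}$.
  \item If $g=g_1\circ g_2$ is a gate, then $F_{g_1}^\theta\circ
    F_{g_2}^\theta\subseteq F_g^\theta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moore}.\qed
\end{proof}

\paragraph{Descents.}
We lower the threshold one scale at a time, by a fixed point iteration
on families. This iteration does not refer to any ring.

\begin{definition}
  Let $J$ be a block of depth $i$. The {\em descent} for $J$ maintains
  a family $F_g$ for each node $g$. If $g$ is not a gate, then
  $F_g=F_g^{\alpha(J)}$ throughout. A gate starts with
  $F_g^{\beta(P)}$, where $P$ is the parent of $J$, or with all terms
  if $J$ is the root. An {\em update} of a gate $g=g_1\circ g_2$ is
  the assignment
  $$F_g:=\clo_i\bigl((F_{g_1}\circ F_{g_2})\cup F_g^{\alpha(J)}\bigr).$$
  As long as some update would change a family, the first such update
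  in a fixed order of the gates is performed. By $M_g(J)$ we denote
  the set of terms that are minimal in $F_g$ at some time during the
  descent.
\end{definition}

\begin{lemma}\label{lem:descent}
  During the descent for a block $J$ of depth $i$, each $F_g$ runs
  through a decreasing chain of $i$-closed families, and ends at
  $F_g^{\alpha(J)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moore}.\qed
\end{proof}

\paragraph{Counting terms.}
A set of terms is {\it $k$-thin} if there is a chain of $k$-closed
families such that each of its terms is minimal in some member of the
chain. A $k$-thin set is $k'$-thin for $k'\geq k$, and $M_g(J)$ is
$i$-thin when $J$ has depth $i$. We may present a term as a tuple of
distinct vertices together with a {\it shape}, which gives the labels
and the edges on the positions of the tuple. The next lemma says that
only heads can vary much within a thin set.

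\begin{lemma}\label{lem:count}
  Fix a shape and the vertices at some of its positions. Suppose that
  $h$ of the remaining positions are heads. Then
  $\tO(\min(r^k,n)^h)$ such tuples present terms of a given $k$-thin
  set.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.\qed
\end{proof}

Now fix $L\leq n^{1-\delta}$. A {\it configuration} is a sequence of
at most three terms whose union, with labels and kinds of edges
ignored, is a vertex-disjoint union of directed paths. Single vertices
count as paths. If there are $c$ paths and $q$ vertices, its {\it
weight} is $L^c/n^q$. A {\it junction} of a configuration
$(t_1,t_2,\ldots)$ is a vertex of $t_1$ that is a head in $t_2$ but
not in $t_1$.

\begin{lemma}\label{lem:weight}
  Let each term of a configuration range over a given $k$-thin set,
  possibly a different one for each term. The total weight is
  \begin{enumerate}[(a)]
  \item $\tO(n^{-4})$ for single terms with more than $w/2$ vertices;
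  \item $\tO(L/n^2)$ for configurations with a junction;
  \item $\tO(r^kL/n^3)$ for configurations with a junction that is a
    tail in $t_1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.\qed
\end{proof}

An {\it obstacle} of $J$ is a configuration $(t_1,t_2)$ as in~(c) with
$t_1\in M_{g_1}(J)$ and $t_2\in M_{g_2}(J)$, where $g_1,g_2$ are the
arguments of some $\wedge$-gate in either order. An obstacle contains
two consecutive edges, and our ring will have to avoid it. The factor
$r^k$ in~(c) can be large, but the terms responsible for it are
minimal for few blocks. A {\it random branch} $J_0,\ldots,J_d$ is the
path from the root to a uniformly random leaf.

\begin{lemma}\label{lem:obstacle}
  The obstacles of the blocks on a random branch have expected total
  weight $\tO(SrL/n^3)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:obstacle}.\qed
\end{proof}

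\paragraph{Undetected rings.}
Let $H$ be an undirected graph of bounded degree with $L$ vertices,
which we call {\it points}. Let $\Phi$ map the points independently
and uniformly into $V$. A cycle of $H$ on which $\Phi$ is injective
{\it yields} a ring when its image is oriented and one edge is made
accepting.

\begin{proposition}\label{prop:main}
  Suppose that $L\leq n^{1-\delta}$, that $S\leq Ln^{2-3\delta}$, and
  that the system is almost sound. There is a random set $Z$ of
  points, of expected size $\O(L^2/n)$, such that with probability
  $1-o(1)$ the following holds. The map $\Phi$ is injective outside
  $Z$, and the system detects no ring yielded by a cycle of $H-Z$ of
  length at least $L/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.\qed
\end{proof}

This explains both exponents. Below $L=\sqrt n$ the set $Z$ is usually
empty, so a random ring escapes. For larger $L$ the set $Z$ is still a
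small fraction of the points, and if $H$ is an expander we can route a
long cycle around it.

\section{Application to Model Checking}\label{sec:mc}
Consider transition systems with $m$ states, an input relation $T$ of
transitions, and a proposition $p$. Under the fairness condition
``infinitely often $p$'', the fair states are those satisfying ${\bf
EGF}\,p$. The Emerson--Lei formula for them is
$$\nu X.\,\mu W.\ {\bf EX}\,\bigl((p\wedge X)\vee W\bigr).$$
Its instantiation on the states has size $\O(m^2)$. Replacing the
outer fixed point by $m$ successive approximations gives $m$ define
layers of total cost $\O(m^3)$.

\begin{corollary}
  An LFP formula that is positive in $T$ and defines the set of states
  satisfying ${\bf EGF}\,p$ on all transition systems with $m$ states
  has cost at least $m^{3-o(1)}$. This holds already for one fixed
  interpretation of $p$.
\end{corollary}
\begin{proof}
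  Let $n=\lfloor m/2\rfloor$ and use the states $V\times\{0,1\}$, with
  $p$ true on $V\times\{1\}$. Instantiate the formula as in
  Lemma~\ref{lem:ground}. For $u\neq v$ substitute $E(u,v)$ for
  $T((u,b),(v,0))$ and $A(u,v)$ for $T((u,b),(v,1))$, and substitute
  $0$ for all other transitions. The outputs at the states $(v,0)$
  compute $\Fair$, so Theorem~\ref{thm:main} applies.\qed
\end{proof}

The specifications of ${\bf EX}$, ${\bf EU}$ and ${\bf EG}$ in
\cite{fnn} are positive in $T$ and have quadratic cost. The corollary
shows that this does not extend to fair ${\bf EG}$, whatever auxiliary
relations are introduced.

\section{Application to Games}\label{sec:games}
A graph with accepting edges is a one-player B\"uchi game. Such games
can be converted to weak or co-B\"uchi games by pairing each vertex
with a rank, as in \cite{kv}. We can now bound all conversions that
use the edges positively, whether or not they are products.

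A {\it co-B\"uchi game form} is a fixed two-player arena with some
{\it rejecting} positions, whose terminal positions are labeled by
input bits or constants. The first player wins a play if it ends at a
true label, or if it is infinite and visits rejecting positions
finitely often.

\begin{corollary}
  Suppose that a co-B\"uchi game form has, for each $v\in V$, a
  position that the first player wins exactly when $v$ is fair. Then
  it has at least $n^{3-o(1)}$ positions and moves in total.
\end{corollary}
\begin{proof}
  Represent each nonterminal position by the disjunction or
  conjunction of its successors, according to its owner. Refer to
  rejecting positions through feedback nodes. This is the usual
  $\mu\nu$ description of the winning region of a co-B\"uchi game. It
  is a co-B\"uchi system with linearly many gates and feedback nodes,
  so Theorem~\ref{thm:main} applies.\qed
\end{proof}

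\section{Conclusions}\label{sec:conclusions}
We determined the exponent of computing all fair vertices by positive
layered specifications: it is $3$ without randomness and $5/2$ with
it. The same exponents hold for a greatest fixed point nested inside a
least one, while the opposite nesting has exponent $2$.

Two questions remain open. Our ranked graphs contain fair vertices, so
the proof does not cover the single output ``some vertex is fair''. It
also uses all possible edges, and does not give a bound
$(|V||E|)^{1-o(1)}$ for subgraphs of a fixed sparse graph.

\appendix

\section{Proof of Lemma \ref{lem:ground}}\label{app:ground}
\begin{proof}
  As in \cite{fnn}, instantiate all quantifiers, and evaluate the
  function symbols and built-in relations. In a define layer, equate
  each ground atom with the disjunction of the conditions that imply
  it. In a constrain layer, equate it with the conjunction of the
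  conditions that it implies. Atoms without such conditions become
  constants.

  Replace the atoms of each layer of sign $-$ by their complements. By
  De Morgan's laws this exchanges $\wedge$ with $\vee$, and least with
  greatest solutions, in that layer. The conditions on signs ensure
  that no negation remains. Splitting the equations into binary gates
  gives the layered system.

  For the second claim, give every gate $g$ of a define layer a
  feedback node with source $g$, and use that node wherever $g$ was an
  argument. Let $\varrho$ be the layered solution. For fixed feedback
  values, the greatest solution of the new equations can be computed
  layer by layer. If the feedback values agree with $\varrho$, this
  gives $\varrho$. By monotonicity, every phase is therefore below
  $\varrho$.

  Conversely, the limit of the phases is above $\varrho$, by induction
  on the layers. On a constrain layer it is the greatest solution for
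  parameters above those of $\varrho$. On a define layer it is a
  solution of the original equations for such parameters, and hence is
  above the least one.\qed
\end{proof}

\section{Proofs of Lemmas \ref{lem:moore}, \ref{lem:force} and \ref{lem:descent}}\label{app:moore}
\begin{proof}[of Lemma \ref{lem:moore}]
  The condition that requires a term $s$ to be in $F$ remains true
  when $F$ grows. Hence an intersection of $k$-closed families is
  $k$-closed. The condition holds with probability zero if $s\geq t$
  for some $t\in F$, which gives upward closure. Every $k$-pair is a
  $k'$-pair, so $k$-closed families are $k'$-closed.

  We obtain $\clo_k(F)$ by adding required terms one at a time. There
  are at most $N$ additions, and each increases
  $\Pr[y\models_\theta F]$ by at most $\zeta$.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:force}]
  Start with all assignments in $Y$. While there is a triple
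  $(g,t,\theta)$ for which the event in~(a) is nonempty and has
  probability at most $SN\zeta$, delete that event from $Y$. All
  probabilities refer to the original distribution. Each triple is
  used at most once, and there are polynomially many triples. So the
  total deleted probability is at most $1/n$, and (a) holds at the
  end.

  If $y\in Y$ and $g$ is false on $G_y$, then $y\not\models_\theta
  F_g^\theta$. Thus (a) implies (b). Raising $\theta$ strengthens the
  condition $y\models_\theta t$, which gives (c). The solution on
  $G_y$ satisfies every gate equation, which gives (d).\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:descent}]
  Write $\alpha=\alpha(J)$. By Lemmas~\ref{lem:moore}
  and~\ref{lem:force}, the initial families are $i$-closed, and the
  right-hand side of every update is contained in the current
  $F_g$. The right-hand sides are monotone in the families, so an
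  update preserves both facts. Hence the families decrease and the
  descent terminates. At all times $F_g\supseteq F_g^\alpha$.

  Consider the final families. By Lemma~\ref{lem:moore}, outside an
  event $B$ of probability at most $SN\zeta$, every gate $g=g_1\circ
  g_2$ satisfies
  \begin{equation}\label{eq:post}
    y\models_\alpha F_g\quad\Longrightarrow\quad
    y\models_\alpha F_{g_1}\circ F_{g_2}\ \mbox{ or }\ y\models_\alpha F_g^\alpha .
  \end{equation}
  Let $y\in Y\setminus B$. Take the solution of the system on $G_y$,
  and additionally declare true every gate $g$ with $y\models_\alpha
  F_g$. In the resulting valuation every node $g$ with
  $y\models_\alpha F_g$ is true, since $F_g=F_g^\alpha$ for nodes that
  are not gates.

  Every true gate of this valuation has a true right-hand side. For
  gates that were true already, this follows from monotonicity. For
  the others the second alternative in \eqref{eq:post} is impossible,
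  so the first holds. The valuation is thus a post-fixed point of the
  gate equations, with the feedback nodes at their final values. It is
  below the greatest solution, so no new gate was declared true.

  It follows that for $t\in F_g$ the event in
  Lemma~\ref{lem:force}(a), with $\theta=\alpha$, is contained in
  $B$. Therefore $t\in F_g^\alpha$.\qed
\end{proof}

\section{Proofs of Lemmas \ref{lem:count} and \ref{lem:weight}}\label{app:count}
We use Janson's inequality \cite[Chapter~2]{jlr}. Let elements of a
finite set be selected independently, and let $X$ count the members of
a list of nonempty subsets that are selected entirely. Let $\mu$ be
the expectation of $X$. Let $\overline\Delta$ be the sum, over all
ordered pairs of intersecting members including equal ones, of the
probability that both are selected entirely. Then
$\Pr[X=0]\leq\exp(-\mu^2/(2\overline\Delta))$.

\begin{proof}[of Lemma \ref{lem:count}]
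  Put $a=(\ln n)^2$. Let $\kappa_j=a/\pi_k$ if position $j$ is a head,
  and $\kappa_j=2a$ otherwise. We show that there are at most
  $w^w\prod_j\kappa_j$ tuples, where $j$ ranges over the positions
  that are not fixed. This gives $\tO(r^{kh})$. Applying the same
  bound after fixing the $h$ heads as well gives $\tO(n^h)$.

  Suppose that there are more tuples. By assigning to each vertex a
  random position, we can keep at least a fraction $w^{-w}$ of the
  tuples so that no vertex appears at two different positions. Choose
  a maximal set $K$ of positions, containing the fixed ones, for which
  some choice of vertices on $K$ is shared by more than
  $\prod_{j\notin K}\kappa_j$ of the remaining tuples. Let
  $\mathcal S$ consist of the tuples with this choice. The set $K$
  omits some position, since otherwise $|\mathcal S|\leq1$. By
  maximality, for each nonempty set $I$ of positions outside $K$, any
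  choice of vertices on $I$ is shared by at most
  \begin{equation}\label{eq:spread}
    |\mathcal S|\prod_{j\in I}\kappa_j^{-1}
  \end{equation}
  members of $\mathcal S$. Let $s$ be the term obtained by restricting
  a member of $\mathcal S$ to $K$. It is the same for all members, and
  strictly below each.

  Fix a $k$-pair $\theta$. Give each position $j\notin K$ a {\it
  target} rank: $\theta_\lo$ for a low head, $\theta_\hi$ for a high
  head, and $\infty$ for any other position. The target has
  probability $p_j\geq a/\kappa_j$. Suppose that $y\models_\theta s$
  and that $t\in\mathcal S$ meets all its targets. Then
  $y\models_\theta t$. Indeed, the bounds on ranks hold, and an edge
  whose tail is outside $K$ is present because that tail has rank
  $\infty$. An edge with its tail in $K$ and its head outside $K$ is
  present by the rules for labels and $\theta_\lo<\theta_\hi$. The
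  other edges belong to $s$.

  Let $X$ count the members of $\mathcal S$ that meet all their
  targets. Each vertex has only one target, so Janson's inequality
  applies. Grouping pairs by the set $I$ of positions outside $K$ on
  which they agree, and using \eqref{eq:spread}, we get
  $$
  \frac{\overline\Delta}{\mu^2}\leq\sum_{I\neq\emptyset}\prod_{j\in I}\frac1{\kappa_jp_j}
  \leq(1+1/a)^w-1\leq\frac{2w}a .
  $$
  Hence $\Pr[X=0]\leq\zeta$. As $\theta$ was arbitrary, every
  $k$-closed family containing $\mathcal S$ contains $s$.

  For each member of $\mathcal S$ choose a family of the chain in
  which it is minimal. The largest chosen family contains
  $\mathcal S$, and so contains $s$. This contradicts the minimality
  of the member for which it was chosen.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:weight}]
  There are $\O(1)$ ways to choose the shapes of the terms and to say
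  which positions carry equal vertices. Fix one, with $c$ paths and
  $q$ vertices. Call a vertex {\it cheap} if it is not a head in the
  first term that contains it, and let $b$ be the number of cheap
  vertices. Choosing the terms in order and applying
  Lemma~\ref{lem:count} to each, we find $\tO(\min(r^k,n)^{q-b})$
  configurations.

  The first vertex of each path is cheap, so $b\geq c$ and the total
  weight is $\tO((L/n)^c)$. In~(a) we have $c>w/4\geq4/\delta$, which
  gives the claim.

  A junction is cheap and is not the first vertex of its path. In~(b)
  we thus have $b\geq c+1$ and total weight
  $\tO((L/n)^c/n)=\tO(L/n^2)$.

  In~(c) the successor of the junction is a head in $t_1$, so
  $q-b\geq1$. Bound one of the $q-b$ factors by $r^k$ and the others
  by $n$. This multiplies the estimate for~(b) by $r^k/n$.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:obstacle}}\label{app:obstacle}
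\begin{proof}
  Fix a depth $i$ and the ordered arguments $g_1,g_2$ of an
  $\wedge$-gate. It suffices to show that the corresponding obstacles
  of $J_i$ have expected weight $\tO(rL/n^3)$. For $i=0$ this is
  Lemma~\ref{lem:weight}(c). Let $i\geq1$, and condition on the
  position of $J_i$ among its siblings. Let $\mathcal J$ be the set of
  blocks of depth $i$ in that position.

  Suppose that $J,J'\in\mathcal J$ have different ancestors $K,K'$ at
  some depth less than $i$, with $K$ to the left of $K'$. Let $F$ and
  $F'$ be values of $F_g$ in the descents for $J$ and $J'$,
  respectively, and let $P$ be the parent of $J$. By
  Lemmas~\ref{lem:force}(c) and~\ref{lem:descent},
  \begin{equation}\label{eq:between}
    F\subseteq F_g^{\beta(P)}\subseteq F_g^{\beta(K)}\subseteq
    F_g^{\alpha(J')}\subseteq F'.
  \end{equation}
  Distinct blocks of $\mathcal J$ have distinct parents. So all values
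  of $F_g$ in their descents form one chain, and
  $T_g=\bigcup_{J\in\mathcal J}M_g(J)$ is $i$-thin.

  Define the {\it class} of $t\in T_g$ as the least $k<i$ such that
  $t$ is minimal in $F_g^{\beta(K)}$ for some block $K$ of depth
  $k$. If there is no such $k$, the class is $i$. The terms of class
  $k$ form a $k$-thin set. For $k=i$ we have just seen this, and for
  $k<i$ the families $F_g^{\beta(K)}$ at depth $k$ form a chain of
  $k$-closed families.

  Let $t$ have class $k\geq1$. Then all $J\in\mathcal J$ with $t\in
  M_g(J)$ have the same ancestor at depth $k-1$. Otherwise $t$ would
  be minimal in two families $F$ and $F'$ as in \eqref{eq:between},
  with $K$ of depth $k-1$. It would then be minimal in
  $F_g^{\beta(K)}$, contrary to its class. Therefore
  $$\Pr[t\in M_g(J_i)]\leq r^{1-k},$$
  and this holds trivially for $k=0$ too.

  Fix the classes of $t_1\in T_{g_1}$ and $t_2\in T_{g_2}$, and let
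  $k$ be the larger one. By Lemma~\ref{lem:weight}(c), the possible
  obstacles with these classes have total weight
  $\tO(r^kL/n^3)$. Each is an obstacle of $J_i$ for $g_1,g_2$ with
  probability at most $r^{1-k}$. Summing over the $\O(1)$ pairs of
  classes completes the proof.\qed
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
We keep the assumptions of the proposition. Since $S\geq n^2$, they
imply $L\geq n^{3\delta}$. An {\it occurrence} of a disjoint union of
paths on $V$ is a map $\psi$ from its vertices to points of $H$ that
sends edges to edges and satisfies $\Phi(\psi(v))=v$. Such a map is
injective. Because $H$ has bounded degree, $c$ paths with $q$ vertices
have $\O(L^c/n^q)$ occurrences in expectation. For a configuration
this is a constant times its weight.

A term or configuration {\it lies on} a ring if its vertices are on
the cycle and its edges are edges of the ring, of the same kinds. If
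the ring is yielded by a cycle of $H$, this gives an occurrence inside
that cycle.

We first prove an auxiliary lemma, which will show that high labels
spread slowly along a ring. Consider an update of a gate $g$ in the
descent for $J$. An {\it event} of this update is a configuration
$(t_1,t_2,t_3)$ with a marked junction such that
\begin{itemize}
\item $t_1\in M_{g_1}(J)$ and $t_2\in M_{g_2}(J)$, where $g_1,g_2$ are
  the arguments of an $\wedge$-gate in either order and
  $g\in\{g_1,g_2\}$;
\item $t_3\in M_g(J)$, and the update removes $t_3$ from $F_g$.
\end{itemize}
A {\it run} on a ring is a sequence of events lying on it, belonging
to strictly increasing updates, whose marked junctions are distinct
consecutive vertices of the cycle.

\begin{lemma}\label{lem:run}
  Fix a block $J$. With probability $1-o(1)$, every run of its descent
  on any ring yielded by a cycle of $H$ of length at least $L/2$ has
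  length $\O(Ln^{-\delta})$.
\end{lemma}
\begin{proof}
  The {\it main path} of an event is the path containing the marked
  junction. The other paths form its {\it context}. If the main path
  has $q$ vertices, the {\it charge} of the event is $n^{-q}$ when the
  context has an occurrence, and $0$ otherwise. An empty context
  always occurs. The expected charge is $\O(1/L)$ times the weight.

  A term is removed from $F_g$ at most once. By
  Lemma~\ref{lem:weight}(b), the events of all updates together
  therefore have weight $\tO(SL/n^2)$. By Markov's inequality, with
  probability $1-o(1)$ their total charge is at most
  \begin{equation}\label{eq:charge}
    Sn^{\delta-2}\leq Ln^{-2\delta}.
  \end{equation}

  Put $C=\lceil(2w+8)/\delta\rceil$ and $D=6w(6w+1)C$. Fix an interval
  $I$ of updates. Fix also disjoint oriented paths $Q_1,\ldots,Q_C$ in
  $H$, each with at most $3w$ points, all within distance $D+3w$ of
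  one point. Call this choice {\it bad} if both of the following hold.
  \begin{itemize}
  \item The events of $I$ have total charge less than $n^{-\delta}$.
  \item Each $\Phi(Q_j)$ is the main path of an event of $I$ whose
    context has an occurrence outside $Q_1\cup\cdots\cup Q_C$.
  \end{itemize}
  Condition on $\Phi$ outside the $Q_j$. This determines the events of
  $I$ whose contexts occur there. If their charges sum to at least
  $n^{-\delta}$, the choice is not bad. Otherwise each $\Phi(Q_j)$ is
  one of their main paths with probability less than $n^{-\delta}$,
  independently for different $j$. So the choice is bad with
  probability at most $n^{-\delta C}\leq n^{-2w-8}$.

  There are at most $SN=\O(n^{w+3})$ updates, hence $\O(n^{2w+6})$
  intervals, and there are $\O(L)$ choices of the paths. With
  probability $1-o(1)$ no choice is bad. Assume this and
  \eqref{eq:charge}.

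  Take $D$ consecutive events of a run and keep every $6w$-th
  one. Each event has at most $3w$ vertices, so the main paths of
  these $(6w+1)C$ events are disjoint. Say that two of them conflict
  if the context of one meets the main path of the other. A context
  meets at most $3w$ main paths, so the conflict graph has average
  degree at most $6w$. By Tur\'an's bound it has an independent set of
  size $C$.

  The occurrences of these $C$ main paths in the cycle satisfy the
  second condition for a bad choice, where $I$ is the interval spanned
  by the $D$ events. Hence $I$ has charge at least
  $n^{-\delta}$. Successive groups of $D$ events span disjoint
  intervals. By \eqref{eq:charge} there are at most $Ln^{-\delta}$
  complete groups.\qed
\end{proof}

\begin{proof}[of Proposition \ref{prop:main}]
  Choose a random branch $J_0,\ldots,J_d$ independently of $\Phi$. Put
  into $Z$ every point whose image is shared with another point. Also
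  put into $Z$ one point of each occurrence of each obstacle of each
  $J_i$. By Lemma~\ref{lem:obstacle}, the expected size of $Z$ is at
  most
  $$L^2/n+\tO(SrL/n^3)=\O(L^2/n).$$
  With probability $1-o(1)$ the following statements all hold.
  \begin{enumerate}[(i)]
  \item $F_g^{\alpha(J_d)}=F_g^{\beta(J_d)}$ for every node $g$.
  \item No term in any $M_g(J_i)$ with more than $w/2$ vertices has an
    occurrence.
  \item The conclusion of Lemma~\ref{lem:run} holds for every $J_i$.
  \end{enumerate}
  For~(i), Lemma~\ref{lem:force}(c) shows that for given $g$ and $t$
  at most one leaf $J$ has $t\in F_g^{\beta(J)}\setminus
  F_g^{\alpha(J)}$. There are $\O(n^{w+3})$ pairs $(g,t)$ and $r^d\geq
  n^{w+4}$ leaves. For~(ii), the expected number of occurrences is
  $\tO(Sn^{-4})$ by Lemma~\ref{lem:weight}(a).

  Assume (i)--(iii), and fix a ring yielded by a cycle of $H-Z$ of
  length $\ell\geq L/2$. No obstacle of any $J_i$ lies on it. Number
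  its vertices $x_1,\ldots,x_\ell$ against the direction of the edges,
  so that the plain edges are $(x_{j+1},x_j)$ and the accepting edge
  is $(x_1,x_\ell)$. Call a term {\it $f$-valid} if it lies on the
  ring and its high vertices are among $x_1,\ldots,x_f$. Every term
  below an $f$-valid term is $f$-valid.

  \medskip\noindent{\bf Joins.}
  Let $g_1,g_2$ be the arguments of an $\wedge$-gate, and let $1\leq
  f<\ell-1$. Let $t_1\in M_{g_1}(J_i)$ and $t_2\in M_{g_2}(J_i)$ be
  $f$-valid. By~(ii) their union has at most $w$ vertices. Its edges
  are vertex-disjoint, because two consecutive edges would make
  $(t_1,t_2)$ or $(t_2,t_1)$ an obstacle.

  Label a vertex of the union high if it is high in $t_1$ or $t_2$, or
  if it is the tail of a plain edge whose head is high in $t_1$ or
  $t_2$. No tail is a head, and $x_\ell$ is not made high, so the
  rules for labels are met. We obtain an $(f+1)$-valid term above
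  $t_1$ and $t_2$, their {\it join}.

  Suppose that the join is not $f$-valid. Then the edge
  $(x_{f+1},x_f)$ belongs to one of the terms, and $x_f$ is high in
  one of them. An $f$-valid term cannot have both properties. Hence
  $x_f$ is a head in one term, and belongs to the other without being
  a head there. That is, $x_f$ is a junction of $(t_1,t_2)$ or of
  $(t_2,t_1)$.

  \medskip\noindent{\bf Claim.} {\it If a node $g$ is true in some
  phase of the evaluation on the ring, then $F_g^{\alpha(J_d)}$
  contains a $1$-valid term.}

  \medskip
  We use induction on the phase, and call a node true if it is true in
  the current phase.

  \medskip\noindent{\bf Nodes that are not gates.}
  For the constant $1$ take the empty term. For a plain edge of the
  ring take that edge with both ends low. For the accepting edge take
  that edge with $x_1$ high and $x_\ell$ low. The source of a true
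  feedback node was true in the preceding phase. The two nodes have
  the same families $F^\theta$, since they agree in the solution on
  every $G_y$, so the induction hypothesis applies.

  As $\alpha(J_d)\leq\alpha(J_i)$, all these nodes also have $1$-valid
  terms in $F_g^{\alpha(J_i)}$ for every $i$.

  \medskip\noindent{\bf One descent.}
  We show for $i=0,\ldots,d$ in turn that every true gate $g$ has a
  $1$-valid term in $F_g^{\beta(J_i)}$. At the start of the descent
  for $J_i$, every true node $g$ has a $1$-valid term in $F_g$. For
  gates this is the empty term when $i=0$, and comes from the
  statement for $i-1$ otherwise.

  During the descent we maintain a number $f$ and, for each true node
  $g$, an $f$-valid {\it witness} that is minimal in the current
  $F_g$. We also maintain that, for each true $\wedge$-gate, the join
  of the witnesses of its arguments is $f$-valid. Both arguments of
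  such a gate are true, so they have witnesses. Initially we take
  $1$-valid minimal terms and $f=2$.

  Consider an update of a true gate $g$, with $f<\ell-1$. If the
  witness of $g$ stays in $F_g$, it stays minimal and nothing
  changes. Suppose that it is removed. If $g$ is an $\vee$-gate, it
  has a true argument, whose witness belongs to the new $F_g$. If $g$
  is an $\wedge$-gate, the join of the witnesses of its arguments
  belongs to $F_{g_1}\cap F_{g_2}$ by upward closure, and hence to the
  new $F_g$. In both cases the new family contains an $f$-valid
  term. We take a minimal term below it as the new witness.

  The joins at true $\wedge$-gates with argument $g$ are now
  $(f+1)$-valid. If one of them is not $f$-valid, we increase $f$ by
  one. In that case its two terms in a suitable order, followed by the
  removed witness of $g$, form an event of this update. (Their union
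  consists of paths because $\ell>3w$.) The event lies on the ring and
  has junction $x_f$, for the old value of $f$.

  The increases of $f$ thus give a run with junctions
  $x_2,x_3,\ldots$. By~(iii) we have $f=\O(Ln^{-\delta})$, so $f$
  never reaches $\ell-1$. The invariant therefore lasts until the end
  of the descent.

  By Lemma~\ref{lem:descent}, each true gate $g$ then has a term $t\in
  F_g^{\alpha(J_i)}$ lying on the ring. Obtain the $1$-valid term $t'$
  by making all vertices of $t$ low, except the tail of an accepting
  edge. If $y\models_{\beta(J_i)}t'$, then all its vertices have rank
  at least $J_i^2$, and so $y\models_{\alpha(J_i)}t$. Hence $t'\in
  F_g^{\beta(J_i)}$, as required.

  For $i=d$, statement~(i) gives $t'\in F_g^{\alpha(J_d)}$. This
  proves the claim.

  \medskip\noindent{\bf Outputs.}
  Suppose that some output $o_v$ is true on the ring. By the claim,
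  $F_{o_v}^{\alpha(J_d)}$ contains a term $t$. Consider the
  assignments that give rank $J_0^2$ to the heads of $t$, and rank
  $J_0^3$ to its other vertices and to $v$ if $v$ is not in $t$. They
  satisfy $y\models_{\alpha(J_d)}t$ and $y(v)<\infty$. Their
  probability is at least the constant $\pi_0^{w+1}$. With probability
  at least $\pi_0^{w+1}-1/n>1/n$, the output $o_v$ is therefore true
  on $G_y$ although $v$ has finite rank. This contradicts almost
  soundness.\qed
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:random}}\label{app:theorems}
\begin{proof}[of Theorem \ref{thm:main}]
  {\bf Upper bound.} Put $X_0(u)=0$, and take the constrain layer
  \begin{equation}\label{eq:counter}
    X_j(u)=\bigvee_{v\neq u}\bigl((A(u,v)\wedge X_L(v))\vee(E(u,v)\wedge X_{j-1}(v))\bigr)
  \end{equation}
  for $1\leq j\leq L$. It has size $\O(Ln^2)$. In its greatest
  solution, $X_L(u)$ holds exactly when some infinite path from $u$
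  has an accepting edge among every $L$ consecutive edges. With
  outputs $X_L(u)$ the system is sound and detects all rings of length
  at most $L$.

  \medskip\noindent{\bf Lower bound.}
  We may assume $\varepsilon<1$. Put $\delta=\varepsilon/5$ and
  $L'=\min(L,\lfloor n^{1-\delta}\rfloor)$. Suppose that a sound
  system has size $S<Ln^{2-\varepsilon}$. Then $S\leq
  L'n^{2-3\delta}$, and in particular $L'\geq n^{3\delta}$.

  For every sufficiently large $L'$ there is a graph $H$ on $L'$
  points, with degree bounded by an absolute constant, in which any
  two disjoint sets of at least $L'/10$ points are joined by an
  edge. A random regular graph of large even degree has this property
  by the expander mixing lemma \cite{hlw}. Apply
  Proposition~\ref{prop:main} to $H$. The expected size of $Z$ is
  $o(L')$, so there is an outcome for which the conclusion holds and
  $|Z|\leq L'/20$.

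  We find a long cycle by the depth-first search argument of
  \cite{bks}. At some moment of a search of $H-Z$, the finished and
  the unvisited points are equally many. No edge joins these two sets,
  so each has fewer than $L'/10$ points. The stack is then a path with
  at least $3L'/4$ points. An edge between its first and its last
  $\lceil L'/10\rceil$ points closes a cycle of length at least
  $L'/2$. This cycle yields an undetected ring of length at most $L$.

  A system computing $\Fair$ is sound and detects every ring. The
  remaining statements follow by taking $L=n$ and using
  Lemma~\ref{lem:ground}.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:random}]
  {\bf Upper bound.} We use vertex sampling as in \cite{uy}. Take
  \eqref{eq:counter} with $L=\lceil\sqrt n\rceil$, and mark the
  vertices $u$ with $X_L(u)$. Sample $2L$ vertices independently and
  uniformly. For each sample $z$, a define layer of size $\O(n^2)$
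  computes the vertices reachable from $z$ and those that reach
  $z$. Mark $z$ if an accepting edge leads from the first set to the
  second. A last define layer outputs the vertices that reach a marked
  vertex. The system is sound and has size $\O(n^{5/2})$.

  A fair vertex reaches a simple cycle with an accepting edge. If this
  cycle has length at most $L$, its vertices are marked. Otherwise it
  contains a sample, which is then marked, with probability at least
  $1-(1-L/n)^{2L}\geq1-e^{-2}>2/3$.

  \medskip\noindent{\bf Lower bound.}
  Suppose that a randomized co-B\"uchi system of size at most
  $n^{5/2-\varepsilon}$ computes $\Fair$, where $0<\varepsilon<1/2$ is
  fixed and $n$ is large. Put $\delta=\varepsilon/5$ and $L=\lfloor
  n^{1/2-\delta}\rfloor$. Take $\O(\log n)$ independent copies and
  combine their outputs at each vertex by a monotone majority
  circuit. On each graph, all outputs are now simultaneously correct
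  with probability at least $1-n^{-3}$. The size is at most
  $Ln^{2-3\delta}$.

  By Markov's inequality, some system in this distribution errs with
  probability at most $1/n$ on $G_y$, and with probability at most
  $1/n$ on a uniformly random ring of length $L$. This system is
  almost sound. Apply Proposition~\ref{prop:main} with $H$ a cycle of
  length $L$. The expected size of $Z$ is $\O(n^{-2\delta})$, so $Z$
  is empty with probability $1-o(1)$. Given that $\Phi$ is injective,
  a fixed orientation and accepting edge of $H$ yield a uniformly
  random ring of length $L$. The system thus misses such a ring with
  probability $1-o(1)$, a contradiction.\qed
\end{proof}

\end{document}
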